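\documentclass[prl,reprint,a4paper,longbibliography,nofootinbib]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator\tr{Tr}
\newcommand{\id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ev}[1]{\langle #1\rangle}

\begin{document}

\title{Sample-optimal memoryless Pauli shadow tomography can require\\ exponentially many gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When copies of an $n$-qubit state are measured one at a time, the number of copies needed to estimate a set of Pauli observables is governed by a known minimax parameter. For several classes of observables and devices, Clifford circuits reach the optimum. We show that no class of small circuits reaches it in general. We construct random sets of exponentially many Pauli observables on which every memoryless protocol with polynomially many gates per copy needs $2^{\Omega(n/\log n)}$ times as many copies as a fixed measurement on blocks of polylogarithmic size. The bound uses no complexity assumption. It allows arbitrary two-qubit gates, ancillas initialized in $|0\rangle$, mid-circuit feedback and adaptivity. For every fixed $a\ge1$, there are also sets on which $n^{a+5}$ gates per copy outperform $n^a$ gates by a factor $2^{\Omega(n\log\log n/\log n)}$. In the worst case, reaching the optimal parameter within a constant factor takes $2^n$ gates, or $2^{n/2}$ $T$ gates, and both counts are tight up to factors polynomial in $n$.
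\end{abstract}

\maketitle

{\it Introduction.---}
Noncommuting observables cannot all be read sharply from one copy of a quantum state. Shadow tomography~\cite{Aaronson,HKP} asks how many copies it takes to estimate them anyway. Present devices mostly work without quantum memory, so that each copy is measured before the next one is prepared~\cite{CCHL}. Two resources then matter: the number of copies, and the number of gates spent on each of them.

For Pauli observables the first resource is well understood. Chen, Gong and Ye~\cite{CGY} proved that error $\epsilon$ costs $1/(\epsilon^2\delta)$ copies, up to a logarithm of the number of observables, where $\delta$ is the value of a minimax problem. Their optimal measurement consumes an auxiliary state whose preparation may take order $2^n$ gates. Xu, Ye, Wang, Ko{\ss}mann, Winter and Schwonnek~\cite{Source} introduced the analogous parameter $\delta_\tau$ for measurements that factorize over a partition $\tau$ into blocks, and showed that the optimum is often cheap. Clifford measurements attain $\delta$ if the frustration graph is $\hbar$-perfect~\cite{Companion}, and they attain $\delta_\tau$ for all Pauli observables if no block exceeds two qubits. How far can such results be extended? In particular, can the optimum for large blocks always be matched by a small circuit, if that circuit may use non-Clifford gates and ignore the partition?

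It is known that Clifford circuits alone do not always suffice. The smallest example is the antiheptagon~\cite{XSW}. Stempin, Llorens and Huber~\cite{SLH} amplified it by lexicographic products to refute a conjecture of King, Gosset, Kothari and Babbush~\cite{KGKB}. The resulting advantage over Clifford measurements is polynomial in the number of qubits. It comes from a product of three-qubit states, so a circuit of linear size already achieves it. Magic is also needed to optimize a different figure of merit, the sharpness of joint measurements~\cite{MFP}. These results leave open whether circuits of polynomial size are always sample-optimal.

We prove that they are not. The observables are products of the largest Pauli components of independent random states on blocks of $m$ qubits. A block-local measurement with $O(2^m)$ gates per block gains a factor in every block. In contrast, for $m$ at least a suitable multiple of $\log n$, no global circuit with substantially fewer than $2^m$ gates improves on random Clifford measurements by more than a constant. Varying $m$ gives a hierarchy theorem for gates against copies, and it determines the worst-case gate count and $T$ count of a nearly optimal measurement up to polynomial factors.

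Part of the proof is a union bound over circuits. Such bounds show that random states look featureless to simple measurements~\cite{GFE,BMW}, and Lowe and Nayak~\cite{LN} used them for tomography with efficient measurements. For general observables a separation is unsurprising, since a single random observable is already hard to measure. Here every observable can be read with single-qubit measurements, and the states in the lower bound are mixtures of product states. All of the cost comes from measuring the observables jointly. The idea of building an instance from the Pauli coefficients of a random state appears in the work of Bri\"et and Vidick on Bell inequalities~\cite{BV}.

\subsection*{Sample complexity under a gate budget}

{\it Sample complexity parameters.---}
Let $\cP_n$ denote the $4^n$ Pauli strings on $n$ qubits, and let $\cS\subseteq\cP_n\setminus\{\id\}$ be nonempty. All protocols below are memoryless, $0<\epsilon\le1/6$, and $\log$ is to base two. A protocol is \emph{$\epsilon$-accurate} if, for each state $\rho$ and each $P\in\cS$, its estimate of $\tr(P\rho)$ has error at most $\epsilon$ with probability at least $2/3$. Taking medians makes all estimates correct simultaneously, at the price of a factor $O(n)$ in copies. Our lower bounds hold for that stronger requirement as well.

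For a POVM $M=\{F_o\}$ and a class $\cM$ of POVMs, put
\begin{align}
 J_M(P)&=\sum_o\frac{\tr(PF_o)^2}{2^n\tr F_o},\label{eq:J}\\
 \delta_{\cM}(\cS)&=\min_{\pi}\sup_{M\in\cM}\sum_{P\in\cS}\pi_PJ_M(P),
\end{align}
where $\pi$ ranges over probability vectors on $\cS$. Measurements from $\cM$ require $\Omega(1/(\epsilon^2\delta_\cM))$ copies~\cite{CGY}. For the class of all POVMs the parameter is
\begin{equation}\label{eq:delta}
 \delta(\cS)=\min_\pi\max_\phi\sum_{P\in\cS}\pi_P\ev{P}_\phi^2 ,
\end{equation}
with $\phi$ a pure state~\cite{CGY}. For products of POVMs on the blocks of $\tau$ it is $\delta_\tau\le\delta$, given by the same formula with product states~\cite{Source}. For Clifford measurements it is $1/\chi_f(G)$, where $G$ is the frustration graph joining anticommuting pairs and $\chi_f$ is the fractional chromatic number~\cite{CGY}.

The value in Eq.~\eqref{eq:delta} is reached by \emph{seed measurements}~\cite{CGY}. One prepares a known state $\psi$ on $n$ ancillas and measures each input qubit together with its ancilla in the Bell basis. This POVM has $J_M(P)=\ev{P}_\psi^2$.

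{\it Gate budgets.---}
A measurement circuit acts on one copy of $\rho$ and on any finite number of fresh ancillas in $|0\rangle$. It consists of finitely many gates and computational-basis measurements. Each step may depend arbitrarily on random bits and earlier outcomes. We say that the circuit has \emph{budget $L$} if every run uses either
\begin{itemize}
\item[(G)] at most $L$ arbitrary one- and two-qubit gates, on any qubits, or
\item[(T)] any number of Clifford gates and at most $\sqrt L$ gates $T=\mathrm{diag}(1,e^{i\pi/4})$.
\end{itemize}
Gates that prepare ancilla states are counted. A protocol has budget $L$ if the circuit for each copy does. The circuits may be chosen adaptively and with full knowledge of $\cS$, and classical computation is free.

We write $\delta_L$ for the parameter of this class. A uniformly random Clifford measurement reads any given $P\ne\id$ with probability $1/(2^n+1)$, so for every set
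\begin{equation}\label{eq:chain}
 \frac1{2^n+1}\le\frac1{\chi_f(G)}\le\delta_L\le\delta\le1 .
\end{equation}

\subsection*{Block-local measurements against small circuits}

Let $\tau$ divide $n=km$ qubits into $k$ blocks of size $m$, and fix a threshold $t\ge1$. Draw independent Haar-random $m$-qubit states $\psi_1,\dots,\psi_k$. A typical squared Pauli expectation in such a state is of order $2^{-m}$. We keep those that exceed $t2^{-m}$:
\begin{align}
 \cS_j&=\{P\in\cP_m\setminus\{\id\}:\ \ev{P}_{\psi_j}^2>t\,2^{-m}\},\nonumber\\
 \cS&=\{P_1\otimes\dots\otimes P_k:\ P_j\in\cS_j\}.\label{eq:S}
\end{align}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $n=km$ and $t\ge1$, and let $L$ be an integer with
\begin{equation}\label{eq:budget}
 n\le L\le c\,\frac{2^{m-4t}}{n^3m^2}.
\end{equation}
With probability at least $1-3k2^{-m}$, the set $\cS$ in Eq.~\eqref{eq:S} is nonempty and both statements below hold.

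(i) $\delta_\tau(\cS)\ge t^k2^{-n}$. One block-local measurement with $O(k2^m)$ gates gives an $\epsilon$-accurate protocol with at most $4\cdot2^n/(t^k\epsilon^2)$ copies. A Clifford$+T$ version with $O(k\sqrt{m2^m})$ $T$ gates needs at most twice this number.

(ii) $\delta_L(\cS)\le4\cdot2^{-n}$. Every $\epsilon$-accurate protocol with budget $L$ uses at least $2^n/(160\epsilon^2)$ copies.
\end{theorem}

The proof is completed in Supplemental Material (SM) Sec.~\ref{sec:E}. By Eq.~\eqref{eq:chain}, part (ii) determines $\delta_L$ up to a constant. It also shows that $\chi_f(G)\ge2^n/4$, close to the largest value possible on $n$ qubits.

For constant $t$, the gate counts in the two parts differ only by a polynomial in $n$, as do the $T$ counts. Across this window the number of copies drops by a factor of at least $t^{n/m}/640$. In this range of parameters, therefore, the exponential dependence of the gate count on the block size cannot be removed, even by entangling different blocks. Larger thresholds give the following tradeoff.

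\begin{corollary}\label{cor:trade}
For all large $n$ and every integer $L$ with $n\le L\le2^{n/15}$, there is a set of $n$-qubit Pauli observables on which every $\epsilon$-accurate protocol with budget $L$ needs at least
\begin{equation}
 \tfrac1{640}\,(\log L)^{n/(30\log L)}
\end{equation}
times as many copies as a fixed measurement on blocks of $O(\log L)$ qubits.
\end{corollary}

The choice $L=\lceil n^{\log\log n}\rceil$ gives one sequence of sets on which all circuits of polynomial size lose a factor $2^{\Omega(n/\log n)}$. For comparison, $\delta/\delta_L$ never exceeds $2^n+1$. The choice $L=\lfloor 2^{n/60}\rfloor$ gives a loss of order $n^2$ for circuits of exponential size, which still diverges after paying for simultaneous accuracy. Large separations also occur between polynomial budgets.

\begin{corollary}\label{cor:hier}
For every fixed $a\ge1$ and all large $n$, there is a set of $n$-qubit Pauli observables on which every $\epsilon$-accurate protocol with at most $n^a$ gates per copy needs $2^{\Omega(n\log\log n/\log n)}$ times as many copies as a fixed block-local measurement with at most $n^{a+5}$ gates. The implied constant depends on $a$.
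\end{corollary}

Here the blocks have logarithmic size, so the lists $\cS_j$ and the better circuit all have polynomial length. At the other extreme, a single block determines the cost of optimality in the worst case.

\begin{corollary}\label{cor:worst}
Fix $R>1$. Let $g_R(n)$ be the least number of gates with which measurement circuits achieve a parameter of at least $\delta(\cS)/R$ for every set $\cS$ on $n$ qubits. Let $q_R(n)$ be the corresponding number of $T$ gates when Clifford gates are free. Then
\begin{align}
 \Omega(2^n/n^5)&\le g_R(n)\le O(2^n),\\
 \Omega(2^{n/2}/n^{5/2})&\le q_R(n)\le O(\sqrt n\,2^{n/2}),
\end{align}
with constants depending on $R$.
\end{corollary}

The upper bounds combine seed measurements with known state preparation circuits~\cite{SBM,GKW}. The lower bounds say that no other design does essentially better.

\subsection*{Families of states with small entropy}

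That a random seed is hard to prepare does not yet imply Theorem~\ref{thm:main}. A competing measurement need not approximate the seed. It can use a mixture of unrelated states, each of which serves a small part of $\cS$. To exclude this, we need one weight vector $\pi$ against which all simple states fail.

For a family $\cF$ of pure $n$-qubit states, define its entropy by counting rounded vectors of squared expectations,
\begin{equation}\label{eq:h}
 h(\cF)=\log\Big|\Big\{\big(\lfloor2^n\ev{P}_\phi^2\rfloor\big)_{P\in\cP_n}:\ \phi\in\cF\Big\}\Big| .
\end{equation}

\begin{theorem}\label{thm:family}
There is an absolute constant $c_1>0$ with the following property. Let $n=km$ and $t\ge1$. Let $\cF$ be a family of pure states, fixed before the $\psi_j$ are drawn, such that
\begin{equation}\label{eq:entropy}
 \max\{h(\cF),m\}\le c_1\frac{2^{m-4t}}{(nm)^2}.
\end{equation}
With probability at least $1-3k2^{-m}$, the set $\cS$ is nonempty and carries a probability vector $\pi$ with
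\begin{equation}\label{eq:familybound}
 \sum_{P\in\cS}\pi_P\ev{P}_\phi^2\le4\cdot2^{-n}\quad\text{for all }\phi\in\cF .
\end{equation}
\end{theorem}

The proof is in SM Secs.~\ref{sec:B} and~\ref{sec:C}, and we outline it here. Put $d=2^m$. In each block we replace the indicator of $\cS_j$ by a Lipschitz weight $w_j$, and we take $\pi$ proportional to $\prod_jw_j(P_j)$. A pure state $\phi$ defines the distribution $p(P)=2^{-n}\ev{P}_\phi^2$. However entangled $\phi$ may be, prescribing $P$ on any $b$ blocks has probability at most $d^{-b}$ under $p$.

The first step treats one block. For a distribution with entries at most $1/d$, the average of $w_j$ has an obvious Lipschitz constant of order $\sqrt d$ as a function of $\psi_j$. This is too large for concentration of measure to help. A chaining argument reduces the constant to $O(m^2)$ outside a small exceptional set. It is this reduction that lets the lower bound reach nearly $2^m$ gates.

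The second step combines the blocks. We state the one-block estimate as a bound on high moments in terms of $\ell_1$ and $\ell_\infty$ norms. In this form it passes to products, using only the property of $p$ just mentioned. The moments are high enough to pay for a union bound over $2^{h(\cF)}$ states.

Finally, SM Sec.~\ref{sec:D} shows that the effects of circuits with budget $L$ are built from a family of entropy $O(nL)$. This gives Theorem~\ref{thm:main}(ii).

\subsection*{Application: Variational searches for strategies}

Reference~\cite{Source} constructs strategies by updating $\pi$ multiplicatively and solving the maximization in Eq.~\eqref{eq:delta} by a see-saw iteration. To treat large systems, one might restrict this maximization to a compact ansatz. Theorem~\ref{thm:family} limits any such restriction, including ansatz states that no small circuit prepares.

\begin{corollary}\label{cor:ansatz}
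There is an absolute constant $c'>0$ with the following property. Let $n=km$, $t\ge1$ and $n\le r\le c'2^{m-4t}/(n^3m^2)$. Fix a polynomial map $u:\mathbb R^r\to\mathbb C^{2^n}$ of degree at most $2^n$. Restrict the maximization in Eq.~\eqref{eq:delta} to states $Uu(\theta)/\|u(\theta)\|$ with $U$ Clifford. For the random set~\eqref{eq:S}, the resulting value is at most $4t^{-k}\delta_\tau(\cS)$ with probability at least $1-3k2^{-m}$.
\end{corollary}

This covers matrix product states of bond dimension $b$, for which $r=4nb^2$ suffices. It equally covers any other fixed tensor network within the stated parameter count.

{\it Conclusion and outlook.---}
The optimality of simple measurements found in Ref.~\cite{Source} does not extend to arbitrary Pauli observables and large blocks, even if Clifford circuits are replaced by all circuits of polynomial size. The number of gates per copy is a resource in its own right. A polynomial increase can save a nearly exponential factor in copies, and in the worst case a nearly optimal measurement is about as costly as preparing an arbitrary state.

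The examples have limitations. They are random, they contain exponentially many observables, and the better protocol still uses exponentially many copies. They make no claim about short lists such as molecular Hamiltonians. They also rely on the absence of memory, since two-copy measurements handle any Pauli list at fixed accuracy with a number of copies polylogarithmic in its length~\cite{CGY,KGKB,Li}. We do not know whether polynomial circuits can be forced to lose a factor $2^{\Omega(n)}$. The present construction gains only a factor $O(m)$ per block of $m$ qubits, and closing the remaining gap by this method would require complex seeds whose Pauli coefficients have much heavier tails.

\onecolumngrid
\setcounter{secnumdepth}{4}
\renewcommand\thesection{\Alph{section}}
\section*{Supplemental Material}

Section~\ref{sec:A} converts parameters into numbers of copies. Section~\ref{sec:B} bounds the action of Pauli sums on a random state. Section~\ref{sec:C} derives the moment bounds and proves Theorem~\ref{thm:family}. Section~\ref{sec:D} bounds the entropy of circuits and ansatz families. Section~\ref{sec:E} proves Theorem~\ref{thm:main} and the corollaries.

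Throughout, $d=2^m$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|X\|_{L^s}=(\E|X|^s)^{1/s}$ for a random variable $X$.

\section{From parameters to numbers of copies}\label{sec:A}

The two lemmas of this section are due to Chen, Gong and Ye~\cite{CGY}. We give proofs to fix the constants and the notion of accuracy.

\begin{lemma}\label{lem:lower}
An $\epsilon$-accurate protocol that measures $N$ copies with adaptively and randomly chosen POVMs from $\cM$ has $N\ge1/(40\epsilon^2\delta_\cM(\cS))$.
\end{lemma}

\begin{proof}
Let $\rho_0=\id/2^n$ and $\rho_P=(\id+3\epsilon P)/2^n$. For a fixed POVM $M$, the two outcome distributions are $q_0(o)=2^{-n}\tr F_o$ and $q_P(o)=q_0(o)(1+3\epsilon x_o)$, where $x_o=\tr(PF_o)/\tr F_o\in[-1,1]$. Under $q_0$, the variable $x_o$ has mean zero and second moment $J_M(P)$. Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, the relative entropy in nats satisfies $D(q_0\|q_P)\le9\epsilon^2J_M(P)$.

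Let $Q_0$ and $Q_P$ be the laws of the whole record, including the random bits, and let $M_i$ be the POVM used on copy $i$. The law $Q_0$ does not depend on $P$. For an optimal $\pi$, the chain rule therefore gives
\begin{equation}
 \sum_P\pi_PD(Q_0\|Q_P)\le9\epsilon^2\sum_{i=1}^N\E_{Q_0}\sum_P\pi_PJ_{M_i}(P)\le9\epsilon^2N\delta_\cM .
\end{equation}
The event that the estimate of $P$ is at most $\epsilon$ has probability at least $2/3$ under $Q_0$ and at most $1/3$ under $Q_P$. By data processing, $D(Q_0\|Q_P)\ge\frac13\ln2>9/40$ for every $P\in\cS$.
\end{proof}

\begin{lemma}\label{lem:seed}
The seed measurement with a known, possibly mixed, seed $\sigma$ has $J_M(P)=\ev{P}_\sigma^2$. If $\ev{P}_\sigma^2\ge v>0$ for all $P\in\cS$, it gives an $\epsilon$-accurate protocol with $\lceil3/(v\epsilon^2)\rceil$ copies.
\end{lemma}

\begin{proof}
The effects are $2^{-n}Q\sigma^{\mathsf T}Q$ with $Q\in\cP_n$, and $\tr(PQ\sigma^{\mathsf T}Q)=\pm\ev{P}_\sigma$. This gives the formula for $J_M$. The Bell basis diagonalizes every $P\otimes P$, so the outcome determines a sign $b_P$ with mean $\ev{P}_\rho\ev{P}_\sigma$. The estimator $b_P/\ev{P}_\sigma$ is unbiased and has variance at most $1/v$. Chebyshev's inequality finishes the proof.
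\end{proof}

\section{Pauli sums acting on a random state}\label{sec:B}

We use two standard inequalities. The first is concentration on the sphere~\cite{Ledoux}. There are absolute constants $c_0>0$ and $C_0\ge1$ such that every real $\Lambda$-Lipschitz function $f$ of a Haar-random unit vector in $\mathbb C^d$ satisfies
\begin{equation}\label{eq:levy}
 \Pr\big[|f-\E f|>\Lambda x\big]\le2e^{-c_0dx^2}\quad(x>0),\qquad
 \|f-\E f\|_{L^s}\le C_0\Lambda\sqrt{s/d}\quad(s\ge1).
\end{equation}
The second is the matrix Hoeffding inequality~\cite[Thm.~1.3]{Tropp}. For independent, centered, Hermitian $d\times d$ matrices $X_1,\dots,X_r$ with $\|X_i\|\le2$, it gives
\begin{equation}\label{eq:hoeffding}
 \Pr\Big[\Big\|\frac1r\sum_iX_i\Big\|\ge x\Big]\le2d\,e^{-rx^2/32}.
\end{equation}

Consider the Pauli sums with real coefficients
\begin{equation}
 \cA=\Big\{\sum_{P\in\cP_m}z_PP:\ \|z\|_1\le1,\ \|z\|_\infty\le1/d\Big\}.
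\end{equation}
Elements of $\cA$ can have operator norm one. Nevertheless, all of them are small on a random vector.

\begin{lemma}\label{lem:orbit}
There is an absolute constant $C_1\ge1$ such that, with $K=C_1m^2$, the set of unit vectors
\begin{equation}
 \Gamma=\big\{\psi:\ \|H\psi\|\le K/\sqrt d\ \text{ for all }H\in\cA\big\}
\end{equation}
has Haar measure at least $1-1/d$.
\end{lemma}

This is a one-sided Pauli analogue of the restricted isometry property of time-frequency shifts of a random vector~\cite{KMR}. The covering step is Maurey's empirical method, as used in Refs.~\cite{RV,Liu}.

\begin{proof}
\emph{Nets.} Given $H\in\cA$, let the random matrix $Y$ equal $\mathrm{sgn}(z_P)P$ with probability $|z_P|$, and zero with the remaining probability. Then $\E Y=H$ and $\|Y-H\|\le2$. Since $2de^{-2m}<1$, Eq.~\eqref{eq:hoeffding} shows that some average of $r$ samples lies within $8\sqrt{m/r}$ of $H$. As $H$ varies, there are at most $(2d^2+1)^r\le2^{4mr}$ possible averages. Choose one point of $\cA$ in the ball of this radius around each average, whenever the ball meets $\cA$.

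Taking $r=2^i$ for $i=1,\dots,m$, we get sets $\cA_i\subseteq\cA$ with $|\cA_i|\le2^{4m2^i}$ such that each $H\in\cA$ has an approximant $H_i\in\cA_i$ with
\begin{equation}
 \|H-H_i\|\le16\sqrt{m2^{-i}}.
\end{equation}
The same statements hold for $i=0$ with $\cA_0=\{0\}$, because $\|H\|\le1$.

\emph{Increments.} At level $i\ge1$ there are at most $2^{6m2^i}$ possible increments $\Delta=H_i-H_{i-1}$, and each has $\|\Delta\|\le40\sqrt{m2^{-i}}$. The coefficient vector of an element of $\cA$ satisfies $\|z\|_2^2\le\|z\|_1\|z\|_\infty\le1/d$. Hence $\E\|\Delta\psi\|^2=\tr(\Delta^2)/d\le4/d$.

The function $\psi\mapsto\|\Delta\psi\|$ is $\|\Delta\|$-Lipschitz. Apply Eq.~\eqref{eq:levy} with $x^2=6m2^i/(c_0d)$ and take a union bound. All increments at all levels then satisfy
\begin{equation}
 \|\Delta\psi\|\le\frac{2+40m\sqrt{6/c_0}}{\sqrt d},
\end{equation}
except with probability at most
\begin{equation}
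 \sum_{i\ge1}2\,(2/e)^{6m2^i}\le\sum_{i\ge1}2\,d^{-2^{i+1}}\le\frac1d .
\end{equation}
Here we used $(2/e)^6<1/4$. Every $H\in\cA$ is the sum of $m$ increments and the remainder $H-H_m$, whose norm is at most $16\sqrt{m/d}$. The triangle inequality gives the claim.
\end{proof}

\section{Moment bounds and proof of Theorem~\ref{thm:family}}\label{sec:C}

Set $c_1=2^{-32}(C_0C_1)^{-2}$ and assume Eq.~\eqref{eq:entropy}. Then $m\ge4t+32$, and in particular $2t+8\le d/2$.

\subsection{Weights and parameters}

Define
\begin{equation}
 g(x)=\min\big\{1,\max\{0,|x|-\sqrt t\}\big\}.
\end{equation}
This function is $1$-Lipschitz, takes values in $[0,1]$, and is positive exactly when $x^2>t$. For $P\ne\id$ and Haar-random $\psi$, let $\mu=\E\,g(\sqrt d\,\ev{P}_\psi)$. By unitary invariance, $\mu$ does not depend on $P$. We claim that
\begin{equation}\label{eq:mu}
 \mu\ge2^{-2t-9}.
\end{equation}

Indeed, the weight of $\psi$ in the positive eigenspace of $P$ has the beta distribution with parameters $(d/2,d/2)$. So $\sqrt d\,\ev{P}_\psi$ has density proportional to $(1-x^2/d)^{d/2-1}$ on $|x|\le\sqrt d$. This function is at most $e^{-x^2/4}$, and its integral is thus at most $2\sqrt\pi<4$. For $x^2\le d/2$ it is at least $2^{-x^2}$, because $1-y\ge4^{-y}$ on $[0,1/2]$. The set $\sqrt t+1\le|x|\le\sqrt t+2$ has length two, and on it $g=1$ and $x^2\le2t+8$. This proves Eq.~\eqref{eq:mu}.

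Put
\begin{equation}\label{eq:s}
 \eta=\frac{\mu}{20k},\qquad s=\frac{\eta^2d}{16C_0^2K^2}.
\end{equation}
Using Eq.~\eqref{eq:mu}, the identity $k^2m^4=(nm)^2$, and Eq.~\eqref{eq:entropy}, we find
\begin{equation}\label{eq:slarge}
 s\ge2c_1\frac{2^{m-4t}}{(nm)^2}\ge2\max\{h(\cF),m\}.
\end{equation}
Since $s\ge1$, Eq.~\eqref{eq:s} also gives $\eta\ge4/\sqrt d\ge2/d$. The weights are
\begin{equation}
 w_\psi(P)=\begin{cases}g(\sqrt d\,\ev{P}_\psi)&\text{if }\psi\in\Gamma\text{ and }P\ne\id,\\[2pt]0&\text{otherwise.}\end{cases}
\end{equation}

\subsection{One block}

\begin{lemma}\label{lem:block}
For Haar-random $\psi$ and every fixed nonnegative vector $\nu$ on $\cP_m$,
\begin{equation}\label{eq:block}
 \Big\|\sum_P\nu_Pw_\psi(P)\Big\|_{L^s}\le(\mu+\eta)\|\nu\|_1+\frac{\eta d}2\|\nu\|_\infty .
\end{equation}
Moreover, $\sum_Pw_\psi(P)\ge(\mu-3\eta)d^2$ with probability at least $1-2/d$.
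\end{lemma}

\begin{proof}
We may assume $\nu\neq0$. Write $f(\psi)=\sum_P\nu_Pw_\psi(P)$ and $[\nu]=\|\nu\|_1+d\|\nu\|_\infty$. For $\psi,\psi'\in\Gamma$, let $H=\sum_P\pm\nu_PP$, where each sign is that of $\ev{P}_\psi-\ev{P}_{\psi'}$. Then $H/[\nu]\in\cA$, and so
\begin{align}
 |f(\psi)-f(\psi')|&\le\sqrt d\sum_P\nu_P\big|\ev{P}_\psi-\ev{P}_{\psi'}\big|
 =\sqrt d\,\big(\ev{H}_\psi-\ev{H}_{\psi'}\big)\nonumber\\
 &\le\sqrt d\,\big(\|H\psi\|+\|H\psi'\|\big)\,\|\psi-\psi'\|\le2K[\nu]\,\|\psi-\psi'\| .
\end{align}
Extend $f|_\Gamma$ to the whole sphere by
\begin{equation}
 \tilde f(\psi)=\min\Big\{\|\nu\|_1,\ \inf_{\psi'\in\Gamma}\big(f(\psi')+2K[\nu]\,\|\psi-\psi'\|\big)\Big\}.
\end{equation}
This function is $2K[\nu]$-Lipschitz, takes values in $[0,\|\nu\|_1]$, and equals $f$ on $\Gamma$. As $f$ vanishes outside $\Gamma$, we have $0\le f\le\tilde f$ everywhere.

The function $\sum_{P\ne\id}\nu_P\,g(\sqrt d\,\ev{P}_\psi)$ also takes values in $[0,\|\nu\|_1]$ and equals $\tilde f$ on $\Gamma$. Lemma~\ref{lem:orbit} and Eqs.~\eqref{eq:levy} and~\eqref{eq:s} therefore give
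\begin{equation}\label{eq:twobounds}
 \Big|\E\tilde f-\mu\sum_{P\ne\id}\nu_P\Big|\le\frac{\|\nu\|_1}d,\qquad
 \|\tilde f-\E\tilde f\|_{L^s}\le2C_0K[\nu]\sqrt{\frac sd}=\frac\eta2[\nu].
\end{equation}
Together with $1/d\le\eta/2$, these imply Eq.~\eqref{eq:block}.

For the last statement take $\nu\equiv1$, so that $[\nu]\le2d^2$. By Eq.~\eqref{eq:twobounds}, $\E\tilde f\ge\mu(d^2-1)-d\ge(\mu-\eta)d^2$ and $\|\tilde f-\E\tilde f\|_{L^s}\le\eta d^2$. Markov's inequality shows that $\tilde f\ge(\mu-3\eta)d^2$ except with probability $2^{-s}\le1/d$. Finally, $f=\tilde f$ except with probability $1/d$.
\end{proof}

\subsection{Many blocks}

Let $V$ be a finite set, let $p$ be a nonnegative function on $V^k$, and let $B\subseteq[k]=\{1,\dots,k\}$. The marginal $p_B$ is obtained by summing over the coordinates outside $B$. In particular, $\|p_\emptyset\|_\infty=\|p\|_1$.

\begin{lemma}\label{lem:tensor}
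Let $s\ge1$ and $|V|\le2^s$. Let $w_1,\dots,w_k$ be independent random nonnegative functions on $V$ such that
$\|\sum_v\nu_vw_j(v)\|_{L^s}\le\lambda_1\|\nu\|_1+\lambda_\infty\|\nu\|_\infty$
for all $j$ and all $\nu\ge0$, where $\lambda_1,\lambda_\infty\ge0$. Then every nonnegative $p$ on $V^k$ satisfies
\begin{equation}
 \Big\|\sum_{x\in V^k}p(x)\prod_{j=1}^kw_j(x_j)\Big\|_{L^s}\le\sum_{B\subseteq[k]}\lambda_1^{\,k-|B|}(2\lambda_\infty)^{|B|}\,\|p_B\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $k$. The case $k=0$ is trivial. Write the random sum as $Z=\sum_vY_vw_k(v)$, where
\begin{equation}
 Y_v=\sum_{x\in V^{k-1}}p(x,v)\prod_{j<k}w_j(x_j).
\end{equation}
Condition on $w_1,\dots,w_{k-1}$ and apply the hypothesis to $\nu=(Y_v)_v$. Then take the $L^s$ norm over the remaining randomness. Since $\max_vY_v^s\le\sum_vY_v^s$ and $|V|^{1/s}\le2$, this gives
\begin{equation}
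 \|Z\|_{L^s}\le\lambda_1\Big\|\sum_vY_v\Big\|_{L^s}+\lambda_\infty\Big\|\max_vY_v\Big\|_{L^s}
 \le\lambda_1\Big\|\sum_vY_v\Big\|_{L^s}+2\lambda_\infty\max_v\|Y_v\|_{L^s}.
\end{equation}
In the first term, apply the induction hypothesis to $p_{[k-1]}$. This produces the summands with $k\notin B$. In the second term, apply it to each slice $p(\cdot,v)$. The marginal of a slice on $B'\subseteq[k-1]$ is bounded by $\|p_{B'\cup\{k\}}\|_\infty$, which produces the summands with $k\in B$.
\end{proof}

The next lemma is the only property of the competing state that we use. In the terminology of Ref.~\cite{FKNP}, it says that the Pauli distribution of a pure state is $d$-spread.

\begin{lemma}\label{lem:spread}
For a pure state $\phi$ on $k$ blocks of $m$ qubits, the function $p(P)=2^{-n}\ev{P}_\phi^2$ on $\cP_m^k$ satisfies $\|p_B\|_\infty\le d^{-|B|}$ for all $B\subseteq[k]$.
\end{lemma}

\begin{proof}
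Fix a Pauli string $Q$ on the blocks in $B$, and let $X=\tr_B[(Q\otimes\id)|\phi\rangle\langle\phi|]$. This operator is Hermitian and has trace norm at most one, so $\tr X^2\le1$. By orthogonality of the Pauli strings $Q'$ on the other blocks,
$p_B(Q)=2^{-n}\sum_{Q'}\tr(Q'X)^2=2^{-n}d^{\,k-|B|}\tr X^2\le d^{-|B|}$.
\end{proof}

\subsection{The union bound}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Write $w_j=w_{\psi_j}$ and $W_j=\sum_Pw_j(P)$. For a fixed pure state $\phi$, define
\begin{equation}
 Z_\phi=2^{-n}\sum_{P_1,\dots,P_k}\ev{P_1\otimes\dots\otimes P_k}_\phi^2\,\prod_jw_j(P_j).
\end{equation}
By Eq.~\eqref{eq:slarge}, $|\cP_m|=2^{2m}\le2^s$. Lemmas~\ref{lem:block}, \ref{lem:tensor} and~\ref{lem:spread} thus give
\begin{equation}
 \|Z_\phi\|_{L^s}\le\sum_{B\subseteq[k]}(\mu+\eta)^{k-|B|}(\eta d)^{|B|}d^{-|B|}=(\mu+2\eta)^k .
\end{equation}
Hence $Z_\phi>2(\mu+2\eta)^k$ has probability at most $2^{-s}$.

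Choose in advance one representative in $\cF$ for each rounded vector in Eq.~\eqref{eq:h}. All representatives satisfy $Z_\phi\le2(\mu+2\eta)^k$, except with probability $2^{h(\cF)-s}\le2^{-s/2}\le1/d$. By Lemma~\ref{lem:block}, all blocks satisfy $W_j\ge(\mu-3\eta)d^2>0$, except with probability $2k/d$. Both events hold with probability at least $1-3k/d$.

In that case $\pi_{P_1\otimes\dots\otimes P_k}=\prod_jw_j(P_j)/W_j$ is a probability vector supported on $\cS$. For each representative $\phi$,
\begin{equation}
 \sum_P\pi_P\ev{P}_\phi^2=\frac{2^nZ_\phi}{\prod_jW_j}
 \le\frac2{2^n}\Big(\frac{1+1/(10k)}{1-3/(20k)}\Big)^{k}
 \le\frac2{2^n}\cdot\frac{e^{0.1}}{0.85}<\frac3{2^n}.
\end{equation}
For any other state in $\cF$, each squared expectation differs from that of its representative by less than $2^{-n}$. This proves Eq.~\eqref{eq:familybound}.
\end{proof}

\section{Entropy of circuits and ansatz families}\label{sec:D}

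An outcome of a circuit with feedback can have very small probability, and its normalized effect can then be very sensitive to the gates. For this reason we count sign patterns and do not discretize the gates. We use Warren's theorem~\cite{Warren} in the form given in Ref.~\cite{GJ}: if $N\ge r$, then $N$ real polynomials of degree at most $D\ge1$ in $r$ variables realize at most $(8eDN/r)^r$ patterns in $\{-,0,+\}^N$. Repeating polynomials if necessary, we get the bound $(8eDN)^r$ for all $N\ge1$.

\begin{lemma}\label{lem:warren}
Suppose that every state in $\cF$ is a normalized nonzero value of one of $A$ polynomial maps $\mathbb R^r\to\mathbb C^{2^n}$ of degree at most $D\ge1$. Then $h(\cF)\le\log A+r\log(32eD\,8^n)$.
\end{lemma}

\begin{proof}
For one such map $u$, consider the $8^n$ real polynomials
\begin{equation}
 2^n\langle u|P|u\rangle^2-\ell\,\langle u|u\rangle^2,\qquad P\in\cP_n,\quad\ell=1,\dots,2^n .
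\end{equation}
They have degree at most $4D$. Wherever $u\ne0$, their signs determine all the integers $\lfloor2^n\ev{P}_\phi^2\rfloor$ for $\phi=u/\|u\|$. Apply Warren's theorem and sum over the maps.
\end{proof}

\begin{lemma}\label{lem:circuits}
There is an absolute constant $C_2\ge1$ such that, for every integer $L$ with $n\le L\le2^n$, there is a family $\cF_L$ with $h(\cF_L)\le C_2nL$ and the following property. Every measurement $M$ with budget $L$ and every probability vector $\pi$ satisfy
\begin{equation}\label{eq:refine}
 \sum_P\pi_PJ_M(P)\le\sup_{\phi\in\cF_L}\sum_P\pi_P\ev{P}_\phi^2 .
\end{equation}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, splitting an effect into positive summands cannot decrease the quantity in Eq.~\eqref{eq:J}. So we may record the random bits and all outcomes, and measure every qubit at the end. The left side of Eq.~\eqref{eq:refine} is then an average over the random bits, which we may fix.

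Each run now has an effect $|u_o\rangle\langle u_o|$. The bra $\langle u_o|$ is the product of the gates and basis projections of that run, contracted with the initial ancilla states and the final outcomes. Let $\cF_L$ consist of all states $\phi_o=u_o/\|u_o\|$ that arise from runs of type (G) or (T). Then
\begin{equation}
 \sum_P\pi_PJ_M(P)=\sum_o\frac{\|u_o\|^2}{2^n}\sum_P\pi_P\ev{P}_{\phi_o}^2,\qquad\sum_o\|u_o\|^2=2^n,
\end{equation}
which proves Eq.~\eqref{eq:refine}. It remains to bound the entropy.

\emph{Runs of type (G).} After adding ancillas and identity gates, there are exactly $L$ two-qubit gates. A measurement with outcome $b$ inserts $|b\rangle\langle b|$ and cuts its wire. Each of the $2L$ input legs of the gates is therefore attached to one of the $n$ input qubits, to one of the $2L$ output legs, or to $|0\rangle$ or $|1\rangle$. Every remaining output leg or input qubit is closed with $\langle0|$ or $\langle1|$. Wires that join two basis states contribute only a scalar.

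There are at most $A=(n+2L+2)^{2L}\,2^{n+2L}$ such wirings. For each of them, $u_o$ is a polynomial of degree at most $L$ in the $32L$ real and imaginary parts of the gate entries. Since $n\le L\le2^n$, Lemma~\ref{lem:warren} bounds the entropy of these states by $O(nL)$.

\emph{Runs of type (T).} We count stabilizer states, as in known lower bounds on the $T$ count of state preparation~\cite{GKW}. After adding $T$ gates on idle ancillas, there are exactly $q=\lfloor\sqrt L\rfloor$ of them. Up to a scalar, a $T$ gate equals a CNOT onto an ancilla in $|T\rangle=T|+\rangle$, followed by projection of that ancilla onto $\langle0|$. Clifford gates and basis projections take stabilizer states to multiples of stabilizer states. Reading the run backwards thus gives
\begin{equation}
 |u_o\rangle\propto\big(\id\otimes\langle T|^{\otimes q}\big)|\sigma\rangle
\end{equation}
for a stabilizer state $\sigma$ on $n+q$ qubits. Such a state is specified by $n+q$ signed Pauli strings. There are hence at most $2^{3(n+q)^2}\le2^{12nL}$ possibilities.

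The union of the two families has entropy $O(nL)$.
\end{proof}

\section{Proofs of the main statements}\label{sec:E}

We use two results on state preparation. Every $m$-qubit state can be prepared exactly with $O(2^m)$ one- and two-qubit gates~\cite{SBM}. It can also be prepared to Euclidean error $\xi$ by a Clifford$+T$ circuit with ancillas and $O(\sqrt{2^m\log(1/\xi)}+\log(1/\xi))$ $T$ gates~\cite{GKW}. An error $\xi$ changes a Pauli expectation by at most $2\xi$, and its square by at most $4\xi$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c=c_1/C_2$. Equation~\eqref{eq:budget} implies $n\le L\le2^m\le2^n$. By Lemma~\ref{lem:circuits},
\begin{equation}
 \max\{h(\cF_L),m\}\le C_2nL\le c_1\frac{2^{m-4t}}{(nm)^2}.
\end{equation}
The family $\cF_L$ covers all circuits with budget $L$ and does not depend on the $\psi_j$. Theorem~\ref{thm:family} and Eq.~\eqref{eq:refine} show that, with the stated probability, $\cS$ is nonempty and $\delta_L(\cS)\le4\cdot2^{-n}$. Lemma~\ref{lem:lower} then gives part (ii).

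For part (i), use the seed $\psi=\psi_1\otimes\dots\otimes\psi_k$. Its seed measurement is a product of POVMs on the blocks and takes $O(k2^m)$ gates. Every $P\in\cS$ has $\ev{P}_\psi^2>t^k2^{-n}$. By Lemma~\ref{lem:seed}, $\delta_\tau\ge t^k2^{-n}$, and $\lceil3x\rceil\le4x$ copies suffice, where $x=2^n/(t^k\epsilon^2)\ge1$.

For the Clifford$+T$ version, prepare each $\psi_j$ separately with error $\xi=2^{-m/2}/(8k)$. Since $k\le2^m$, this takes $O(\sqrt{m2^m})$ $T$ gates per block. For $P\in\cS_j$ we have $|\ev{P}_{\psi_j}|>2^{-m/2}$, so this magnitude retains at least a fraction $1-1/(4k)$ of its value. The squared expectations on $\cS$ retain at least a fraction $(1-1/(4k))^{2k}\ge1/2$. Lemma~\ref{lem:seed}, applied to the state actually prepared, gives $\lceil6x\rceil\le8x$ copies.
\end{proof}

Under Eq.~\eqref{eq:budget} we have $3k2^{-m}\le3c<1$, so sets with both properties exist. For them, the ratio of the two copy numbers is at least $t^k/640$.

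If $m$ does not divide $n$, we apply the theorem to the first $km$ qubits, with $k=\lfloor n/m\rfloor$, and extend the observables by identities. Condition~\eqref{eq:budget} for $n$ implies the same condition for $km\le n$. An accurate protocol must work in particular when the remaining qubits are in $|0\rangle$, where they act as ancillas. Both bounds on the number of copies therefore persist.

\begin{proof}[Proof of Corollary~\ref{cor:trade}]
Take $m=\lceil14\log L\rceil$ and $t=m/8$. Then $m\le15\log L\le n$ and $t\ge\log L\ge1$. Moreover $2^{m-4t}=2^{m/2}\ge L^7\ge Ln^6$, so Eq.~\eqref{eq:budget} holds once $n\ge1/c$. Finally, $k=\lfloor n/m\rfloor\ge n/(2m)\ge n/(30\log L)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hier}]
Take $L=\lceil n^a\rceil$, $m=\lceil(a+4)\log n\rceil$ and $t=\frac18\log n$. Then $2^{m-4t}/(n^3m^2)\ge n^{a+1/2}/m^2$, so Eq.~\eqref{eq:budget} holds for large $n$. The block-local measurement has $O(k2^m)=O(n^{a+5}/\log n)$ gates. The gain satisfies $\log(t^k)=\Omega(n\log\log n/\log n)$.
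\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Take $k=1$, $m=n$, $t=5R$ and $L=\lfloor c\,2^{n-20R}/n^5\rfloor$. For large $n$, Theorem~\ref{thm:main} gives a set with $\delta_L\le4\cdot2^{-n}<\delta/R$. Hence $g_R(n)>L$ and $q_R(n)>\sqrt L$.

For the upper bounds, fix any set $\cS$ and any $\pi$, and use a maximizer in Eq.~\eqref{eq:delta} as the seed. Its exact preparation shows that $O(2^n)$ gates achieve the parameter $\delta$. If it is instead prepared with error $\xi=(1-1/R)2^{-n}/8$, the objective decreases by at most $4\xi$. By Eq.~\eqref{eq:chain}, this is at most $(1-1/R)\delta$. The preparation takes $O(\sqrt{n2^n})$ $T$ gates.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ansatz}]
Up to phases, there are at most $2^{6n^2}$ Clifford unitaries. By Lemma~\ref{lem:warren}, the ansatz family has entropy at most $6n^2+r(4n+7)\le17nr$. With $c'=c_1/17$, Theorem~\ref{thm:family} bounds the restricted value by $4\cdot2^{-n}$. The product seed gives $\delta_\tau(\cS)\ge t^k2^{-n}$.
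\end{proof}

\begin{thebibliography}{99}

\bibitem{Aaronson} S.~Aaronson, Shadow tomography of quantum states, in \emph{Proc.\ 50th ACM STOC} (2018), p.~325.

\bibitem{HKP} H.-Y.~Huang, R.~Kueng, and J.~Preskill, Predicting many properties of a quantum system from very few measurements, Nat.\ Phys.\ \textbf{16}, 1050 (2020).

\bibitem{CCHL} S.~Chen, J.~Cotler, H.-Y.~Huang, and J.~Li, Exponential separations between learning with and without quantum memory, in \emph{Proc.\ 62nd IEEE FOCS} (2022), p.~574.

\bibitem{CGY} S.~Chen, W.~Gong, and Q.~Ye, Optimal tradeoffs for estimating Pauli observables, in \emph{Proc.\ 65th IEEE FOCS} (2024), p.~1086; arXiv:2404.19105.

\bibitem{Source} Z.-P.~Xu, Q.~Ye, J.~Wang, G.~Ko{\ss}mann, A.~Winter, and R.~Schwonnek, Optimal strategies for shadow tomography with limited resources, arXiv:2608.08429.

\bibitem{Companion} Z.-P.~Xu, J.~Wang, Q.~Ye, G.~Ko{\ss}mann, R.~Schwonnek, and A.~Winter, Simultaneous variances of Pauli strings, weighted independence numbers, and a new kind of perfection of graphs, arXiv:2511.13531.

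\bibitem{XSW} Z.-P.~Xu, R.~Schwonnek, and A.~Winter, Bounding the joint numerical range of Pauli strings by graph parameters, PRX Quantum \textbf{5}, 020318 (2024).

\bibitem{SLH} J.~Stempin, S.~Llorens, and F.~Huber, Counterexamples to the fractional coloring conjecture for triply efficient shadow tomography, arXiv:2608.20113.

\bibitem{KGKB} R.~King, D.~Gosset, R.~Kothari, and R.~Babbush, Triply efficient shadow tomography, PRX Quantum \textbf{6}, 010336 (2025).

\bibitem{MFP} D.~McNulty, P.~Facchi, and S.~Pascazio, Compatibility of Pauli observables, arXiv:2611.06592.

\bibitem{GFE} D.~Gross, S.~T.~Flammia, and J.~Eisert, Most quantum states are too entangled to be useful as computational resources, Phys.\ Rev.\ Lett.\ \textbf{102}, 190501 (2009).

\bibitem{BMW} M.~J.~Bremner, C.~Mora, and A.~Winter, Are random pure states useful for quantum computation?, Phys.\ Rev.\ Lett.\ \textbf{102}, 190502 (2009).

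\bibitem{LN} A.~Lowe and A.~Nayak, Lower bounds for learning quantum states with single-copy measurements, arXiv:2207.14438.

\bibitem{BV} J.~Bri\"et and T.~Vidick, Explicit lower and upper bounds on the entangled value of multiplayer XOR games, Commun.\ Math.\ Phys.\ \textbf{321}, 181 (2013).

\bibitem{SBM} V.~V.~Shende, S.~S.~Bullock, and I.~L.~Markov, Synthesis of quantum-logic circuits, IEEE Trans.\ Comput.-Aided Des.\ \textbf{25}, 1000 (2006).

\bibitem{GKW} D.~Gosset, R.~Kothari, and K.~Wu, Quantum state preparation with optimal T-count, arXiv:2411.04790.

\bibitem{Li} D.~Li, The one and the many: Polynomial-time shadow tomography, arXiv:2612.32995.

\bibitem{Ledoux} M.~Ledoux, \emph{The Concentration of Measure Phenomenon} (American Mathematical Society, 2001).

\bibitem{Tropp} J.~A.~Tropp, User-friendly tail bounds for sums of random matrices, Found.\ Comput.\ Math.\ \textbf{12}, 389 (2012).

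\bibitem{KMR} F.~Krahmer, S.~Mendelson, and H.~Rauhut, Suprema of chaos processes and the restricted isometry property, Commun.\ Pure Appl.\ Math.\ \textbf{67}, 1877 (2014).

\bibitem{RV} M.~Rudelson and R.~Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, Commun.\ Pure Appl.\ Math.\ \textbf{61}, 1025 (2008).

\bibitem{Liu} Y.-K.~Liu, Universal low-rank matrix recovery from Pauli measurements, in \emph{Advances in Neural Information Processing Systems 24} (2011).

\bibitem{FKNP} K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park, Thresholds versus fractional expectation-thresholds, Ann.\ Math.\ \textbf{194}, 475 (2021).

\bibitem{Warren} H.~E.~Warren, Lower bounds for approximation by nonlinear manifolds, Trans.\ Amer.\ Math.\ Soc.\ \textbf{133}, 167 (1968).

\bibitem{GJ} P.~W.~Goldberg and M.~R.~Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, Mach.\ Learn.\ \textbf{18}, 131 (1995).

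\end{thebibliography}

\end{document}
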